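# The Asymptotics of Semi-Supervised Learning with Ergodic Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When training examples are independent, unlabeled data lower the asymptotic variance of a misspecified discriminative model to a known optimal value. We show that the same variance, at the same root-$n$ rate, can be reached when the inputs form a stationary ergodic sequence with arbitrarily long memory. Without unlabeled data, no rate of convergence can be guaranteed in this setting. The input space is general, no mixing is assumed, and the label probabilities need only be measurable. We give two efficient estimators. The first uses the law of the input sequence and requires a moment condition that cannot be weakened. The second uses only the marginal law and requires smooth predictive densities; in dimension $d$, its smoothness threshold $d/2$ is sharp.

## 1. Introduction

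Text, speech and sensor data arrive in streams, and annotation often covers one stretch of the stream. Topics or operating conditions may persist so long that this stretch represents the population poorly, even when it is large. A misspecified classifier then fits the wrong compromise between regions of the input space. We ask how much of this damage unlabeled data can repair.

For independent examples the theory is well developed. Theorem 1 of (Sokolovska et al., 2008) treats a finite input space with known marginal $q$. It shows that reweighting the likelihood lowers the asymptotic covariance to $J^{-1}HJ^{-1}$, where $J$ is the Hessian of the risk and $H$ is the mean conditional covariance of the score, and that this value is optimal. Continuous inputs and finite unlabeled samples are treated in (Kawakita & Kanamori, 2013), and linear regression and means in (Chakrabortty & Cai, 2018; Zhang et al., 2019). A general efficiency theory is given by (Xu et al., 2025); see also (Lee & Kim, 2026). All these works assume independence.

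Auxiliary information has also been used for Markov chains (Kessler et al., 2001) and other time series (Kitamura, 1997; Crudu, 2010; Rizvi et al., 2026). To our knowledge, this literature relies on weak dependence, under which the supervised estimator already converges at rate $n^{-1/2}$. Closer to our purpose, inverse density weights accelerate numerical integration for independent and Markov designs (Delyon & Portier, 2016; Azaïs et al., 2018). Those results use smoothness of the integrand, which here would mean smoothness of the unknown label probabilities.

In this paper, we obtain the conclusion of Sokolovska et al. for ergodic inputs, without mixing and without smoothness of the label probabilities. Unlabeled data then improve the *rate* of convergence, by an arbitrarily large amount. The order of the unlabeled data also matters: on some classes of problems, the law of the input sequence permits efficient estimation, while its marginal does not permit root-$n$ consistency.

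Several ingredients are borrowed. Our first estimator spends a fixed budget through predictable weights, an idea from sequential estimation and adaptive experiments (Lai & Siegmund, 1983; Hadad et al., 2021); context-dependent adaptive weights appear in (Zhan et al., 2021). Here a separate budget is kept at every point of the input space, and it is exhausted exactly while almost all weights remain equal to one. Our second estimator combines a quadratic correction in the manner of (Robins et al., 2008) with the martingale decomposition of (Wu & Mielniczuk, 2002). The exponent $d/2$ is known from missing data problems with independent observations, and one of our lower bounds adapts the construction of (Robins et al., 2009).

Section 2 defines the estimators, states the main result (Theorem 1) and applies it to logistic regression. Section 3 shows that the conditions are sharp. All proofs are in the Appendix.

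## 2. Semi-Supervised Estimators

Let $(X_t)_{t\in\mathbb Z}$ be a stationary ergodic sequence in a standard Borel space $\mathcal X$, with marginal law $q$. Given all the inputs, the labels $Y_t$ are independent, take finitely many values, and have laws $\eta(\cdot|X_t)$. The kernel $\eta$ is unknown and measurable. We observe $(X_t,Y_t)_{1\le t\le n}$. We write $q(f)=\int f\,dq$, and $\|\cdot\|_2$ for the norm of $L^2(q)$.

The loss $\ell(y|x;\theta)$ is typically $-\log g(y|x;\theta)$ for a discriminative model $g$. The risk is $R(\theta)=\mathrm E\,\ell(Y_0|X_0;\theta)$. The following regularity assumption is in force throughout.

**(A)** The set $\Theta$ is a compact convex subset of a Euclidean space, and $\ell$ is twice continuously differentiable in $\theta$ on a neighborhood of $\Theta$. On $\Theta$, the loss and its first two derivatives are bounded in norm by a known function $G(x)\ge1$ with $q(G^2)<\infty$. The risk has a unique minimizer $\theta_\star$, which is interior, and $J=\nabla^2R(\theta_\star)$ is nonsingular.

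Define

$$\psi_t=\nabla_\theta\ell(Y_t|X_t;\theta_\star),\qquad m(x)=\mathrm E[\psi_t|X_t=x],\qquad \xi_t=\psi_t-m(X_t),\qquad H=\mathrm E[\xi_0\xi_0^{\mathrm T}].$$

Note that $q(m)=0$. Our estimators are measurable minimizers of a weighted criterion,

$$\hat\theta_n^s\in\arg\min_{\theta\in\Theta}\sum_{t=1}^nW_t\,\ell(Y_t|X_t;\theta),\tag{1}$$

whose weights depend on $n$ and on the inputs, but not on the labels.

### 2.1. Preliminary: A Finite Input Space

For finite $\mathcal X$, Sokolovska et al. take $W_t$ to be $q(X_t)$ divided by the empirical frequency of $X_t$. These weights satisfy, in probability,

$$\frac1n\sum_{t=1}^n(W_t-1)^2G(X_t)^2\to0,\tag{2}$$

$$\frac1{\sqrt n}\sum_{t=1}^nW_t\,m(X_t)\to0.\tag{3}$$

Indeed, (2) follows from the ergodic theorem, and the sum in (3) is exactly zero once every state has been visited. These two properties imply efficiency (Lemma 5), so independence of the inputs is not needed in this case.

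On an infinite space, one may quantize the inputs. This leaves a remainder of $m$ that is small in $L^2(q)$. For independent inputs, such a remainder contributes $o_P(1)$ to (3). With long memory its contribution can diverge, however small its norm. The problem is to obtain (3) for a function $m$ that cannot be approximated at any guaranteed rate.

### 2.2. General Input Space

Fix a lag $k\ge1$. When the conditional law of $X_t$ given $(X_s)_{s\le t-k}$ has a density with respect to $q$, we denote a jointly measurable stationary version by $p_t$ and call it the *predictive density*. Independent inputs have $p_t=1$.

**When the law of the inputs is known.** By ergodicity, an unlimited unlabeled stream reveals this law. We assume the following overlap condition.

**(O)** For some $k\ge1$, the predictive density exists and $\mathrm E\,q(G^2/p_0)<\infty$.

Let $p_t^\circ(x)=\mathrm E[p_t(x)|X_1,\dots,X_{t-k}]$ be the predictive density given the observed past, with $p_t^\circ=1$ for $t\le k$. Give each point $x$ the budget $b_0(x)=n$, and set

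$$b_t(x)=\min\big\{(b_{t-1}(x)-p_t^\circ(x))^+,\ 2(n-t)\big\},\qquad w_t(x)=\frac{b_{t-1}(x)-b_t(x)}{p_t^\circ(x)}.\tag{4}$$

Thus $w_t(x)=1$ unless the budget at $x$ is about to run out or has been spent too slowly. Put $\hat q(f)=n^{-1}\sum_tw_t(X_t)f(X_t)$.

Next, take nested finite partitions $\mathcal P_n$ that generate the $\sigma$-field of $\mathcal X$ and whose smallest positive cell mass $\kappa_n$ satisfies $\sqrt n\,\kappa_n\to\infty$. Any nested generating sequence has this property once its terms are repeated often enough. The weights are

$$W_t=w_t(X_t)\,\rho(c)\quad\text{for }X_t\in c\in\mathcal P_n,\qquad \rho(c)=\frac{q(G\mathbf 1_c)}{\hat q(G\mathbf 1_c)},\tag{5}$$

with $\rho(c)=1$ if the denominator vanishes. They are nonnegative, so (1) is a convex problem whenever the loss is convex. For independent inputs on a finite space partitioned into singletons, they are the weights of Section 2.1.

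**When only the marginal is known.** Fix an orthonormal basis $(e_j)$ of $L^2(q)$ and numbers $\lambda_j>0$ such that

$$\sum_j\lambda_je_j(x)^2\le1\quad\text{for all }x.\tag{6}$$

Let $\mathcal S$ be the Hilbert space of functions $f=\sum_jc_je_j$ with $\|f\|_{\mathcal S}^2=\sum_jc_j^2/\lambda_j<\infty$. By (6), these series converge pointwise and $\sup|f|\le\|f\|_{\mathcal S}$. We assume the following smoothness condition.

**(S)** The function $G$ is bounded, the predictive density at lag $k=1$ exists, and $\|p_t-1\|_{\mathcal S}\le B$ almost surely, for a constant $B$ that need not be known.

For $\alpha>0$, define

$$K_\alpha(x,z)=\sum_j\frac{\lambda_j}{\lambda_j+\alpha}e_j(x)e_j(z),\qquad \bar K_\alpha(x,z)=K_\alpha(x,z)-q(K_\alpha(x,\cdot)).$$

We form a coarse estimate and a fine leave-one-out estimate of the sample's departure from $q$:

$$\hat u(x)=\frac1n\sum_s\bar K_{1/\sqrt n}(x,X_s),\qquad \check u_t=\frac1n\sum_{s\ne t}\bar K_{1/n}(X_t,X_s).$$

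With $a=1/\max(\tfrac12,1+\hat u)$, the weights are

$$W_t=2a(X_t)-a(X_t)^2(1+\check u_t).\tag{7}$$

This is one Newton step from $a(X_t)$ toward the reciprocal of $1+\check u_t$.

**Theorem 1** *Let the inputs be stationary and ergodic, and assume (A). Suppose either that (O) holds and the weights are given by (5), or that (S) holds and they are given by (7). Then*

$$\sqrt n\,(\hat\theta_n^s-\theta_\star)=-\frac{J^{-1}}{\sqrt n}\sum_{t=1}^n\xi_t+o_P(1)\ \xrightarrow{L}\ \mathcal N(0,J^{-1}HJ^{-1}).\tag{8}$$

*Moreover, $\hat\theta_n^s$ is regular and asymptotically efficient. The limit law of any regular estimator, even one that uses the whole law of the inputs, is the convolution of this normal law with another law.*

Regularity has its usual meaning for unrestricted $\eta$. The limit law of the estimator, centered at the current target and scaled by $\sqrt n$, must be the same along all alternatives $\eta(1+v/\sqrt n)$, where $v(x,y)$ is bounded and $\mathrm E[v(X_0,Y_0)|X_0]=0$.

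The covariance in (8) is the one for independent inputs, so their memory has no first-order cost. Neither positivity of $\eta$ nor invertibility of $H$ is needed.

Condition (S) holds for every ergodic sequence on a finite space. For any $q$ on $\mathbb R^d$ and bounded $G$, it also holds when $p_t-1$ agrees $q$-almost everywhere with an element of a fixed ball of the Sobolev space $\mathcal H^\beta(\mathbb R^d)$, with $\beta>d/2$. Indeed, this space has a bounded reproducing kernel, so its map into $L^2(q)$ is Hilbert–Schmidt, and the range is dense. The singular value decomposition supplies $(\lambda_j,e_j)$ satisfying (6) after rescaling. For example, each $X_t$ may be drawn from such a density, selected by a hidden stationary ergodic process of any kind.

A second-order expansion of $R$ at $\theta_\star$ gives the corresponding statement for the risk.

**Corollary 2** *Under the assumptions of Theorem 1, $n\{R(\hat\theta_n^s)-R(\theta_\star)\}$ converges in law to $\frac12Z^{\mathrm T}J^{-1}Z$, where $Z\sim\mathcal N(0,H)$. This limit has mean $\frac12\operatorname{trace}(HJ^{-1})$.*

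### 2.3. Application to Logistic Regression

Take binary labels and $\ell(y|x;\theta)=\log(1+\mathrm e^{\theta^{\mathrm T}\tilde x})-y\,\theta^{\mathrm T}\tilde x$, where $\tilde x=(1,x)$ and $x\in\mathbb R^d$. One may choose $G(x)=C(1+|x|^2)$, and

$$H=\mathrm E\big[\eta(1|X_0)\eta(0|X_0)\tilde X_0\tilde X_0^{\mathrm T}\big].$$

A stationary Gaussian sequence is *purely nondeterministic* if the covariance matrix of $\mathrm E[X_0|X_s,\ s\le-k]$ tends to zero as $k\to\infty$. No speed is required. Fractional Gaussian noise and stationary fractional ARIMA sequences are examples.

**Corollary 3** *Let the inputs be a purely nondeterministic stationary Gaussian sequence with nonsingular marginal covariance. For every measurable $\eta$ such that $\theta_\star$ is interior to $\Theta$, logistic regression with the weights (5) and a sufficiently large fixed lag satisfies (8) and is efficient.*

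For comparison, let $d=1$, let the autocovariance be asymptotic to a positive multiple of $t^{-D}$ with $0<D<1$, and suppose that $\mathrm E[X_0m(X_0)]\ne0$. A coordinate of $m$ then has Hermite rank one, so its empirical mean fluctuates at order $n^{-D/2}$ (Taqqu, 1975). The excess risk of ordinary logistic regression is therefore of order $n^{-D}$ in probability, against $n^{-1}$ in Corollary 2.

## 3. Counterexamples

We examine the limits of Theorem 1 through three exact constructions. They all use the logistic model with an intercept only, with $\Theta=[-2,2]$ and $\frac14\le\eta\le\frac34$. Thus $\theta_\star=\operatorname{logit}\mathrm P(Y_0=1)$, and (A) holds with constant $G$. Below, $(T_n)$ is an arbitrary sequence of functions of the labeled sample.

**Theorem 4**

*(a) Without unlabeled data there is no rate. Let $\varepsilon_n>0$ tend to zero. For every $(T_n)$, there is a stationary ergodic input sequence on $\{0,1\}$ such that, with $\eta(1|x)=\frac14+\frac x2$,*

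$$\limsup_n\mathrm P(|T_n-\theta_\star|>\varepsilon_n)=1.$$

*(b) The moment in (O) is sharp. Let $\Psi\ge0$ be nondecreasing, with $\Psi(z)/z\to0$ as $z\to\infty$. There is a stationary ergodic Markov chain with $p_0>0$ and $\mathrm E\,q(\Psi(1/p_0))<\infty$ at lag one such that, for every $(T_n)$, the sequence $\sqrt n(T_n-\theta_\star)$ fails to be tight for some $\eta$.*

*(c) The Sobolev threshold in (S) is sharp. Let $q$ be uniform on $[0,1]^d$ and let $0<\beta<d/2$. For every $(T_n)$, there are a kernel $\eta$ and a stationary ergodic input sequence with marginal $q$ such that, at lag one,*

$$\tfrac12\le p_t\le\tfrac32,\qquad \|p_t-1\|_{\mathcal H^\beta}\le1,$$

*and $\sqrt n(T_n-\theta_\star)$ is not tight.*

Each failure occurs at a single law that does not change with $n$. In (b) the estimator may depend on the whole law of the chain, and in (c) it may depend on $q$.

The inputs in (a) satisfy (S). Knowledge of $q$ therefore turns an arbitrarily slow problem into a root-$n$ one. The inputs in (c) satisfy (O). The weights (5) are therefore efficient on the whole class considered there, whereas every method that uses unlabeled data only through their marginal fails to be root-$n$ consistent somewhere in that class.

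## 4. Conclusion

The optimal covariance found by Sokolovska et al. remains attainable for inputs with arbitrarily long memory. Overlap suffices if the law of the input sequence is known, and smoothness of the predictive densities above $d/2$ suffices if only the marginal is known. Neither the moment nor the exponent can be lowered.

Our results are asymptotic at a fixed law, and they treat unlabeled data as unlimited, as the original theorem does. They also keep the labels conditionally independent. We leave open the case $\beta=d/2$, the length of unlabeled stream that suffices, and label mechanisms with a memory of their own.

## Appendix: Proofs

The letter $C$ denotes constants that do not depend on $n$. We prove (3) one coordinate at a time, so $m$ is scalar in Sections A.2 and A.3.

### A.1. Reduction to the Weights

**Lemma 5** *If weights that depend only on the inputs satisfy (2) and (3), then all the conclusions of Theorem 1 hold.*

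*Proof.* The labeled sequence is a factor of the product of the input sequence with an i.i.d. sequence, so it is ergodic. By compactness, continuity and the envelope $G$, the unweighted average loss and its Hessian converge uniformly to $R$ and $\nabla^2R$. By (2), $n^{-1}\sum_t|W_t-1|G(X_t)\to0$ in probability, so the weighted averages have the same uniform limits. Hence $\hat\theta_n^s$ is consistent.

Next,

$$\sum_tW_t\psi_t=\sum_t\xi_t+\sum_t(W_t-1)\xi_t+\sum_tW_tm(X_t).$$

Given the inputs, the second sum is centered, with second moment at most $\sum_t(W_t-1)^2G(X_t)^2=o_P(n)$. The third sum is $o_P(\sqrt n)$ by (3). Normalized sums of stationary ergodic square-integrable martingale differences are asymptotically normal, with the covariance of one term (Billingsley, 1961). This applies to $(\xi_t)$. A Taylor expansion of the first-order condition now gives (8).

For efficiency, fix the input law and take $v$ as in the definition of regularity. Write $v_t=v(X_t,Y_t)$. By the ergodic theorem, the log-likelihood ratio of the alternative is

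$$\sum_t\log(1+v_t/\sqrt n)=n^{-1/2}\sum_tv_t-\tfrac12\mathrm Ev_0^2+o_P(1).$$

The same central limit theorem shows that this family is locally asymptotically normal. The perturbed risk is $R(\theta)+n^{-1/2}\mathrm E[v_0\ell(Y_0|X_0;\theta)]$. By (A), its minimizers $\theta_{n,v}$ satisfy

$$\sqrt n(\theta_{n,v}-\theta_\star)\to-J^{-1}\mathrm E[\psi_0v_0]=\mathrm E[\phi\,v_0],\qquad \phi=-J^{-1}\xi_0.$$

Truncation and conditional centering show that the coordinates of $\phi$ lie in the $L^2$ closure of the linear space of admissible $v$. For a locally asymptotically normal family whose parameter has such a derivative, the convolution theorem states that every regular limit law has $\mathcal N(0,\mathrm E\phi\phi^{\mathrm T})$ as a convolution factor (van der Vaart & Wellner, 1996, Theorem 3.11.2).

Finally, by Le Cam's third lemma, the limit in (8) is shifted by $\mathrm E[\phi v_0]$ under the alternative. This equals the shift of the target, so $\hat\theta_n^s$ is regular. ∎

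### A.2. Proof of Theorem 1 under (O)

Let $\mathbf P=\mathrm P\otimes q$, with expectation $\mathbf E$. Define the measure $\nu(dx)=(1+4\mathrm E[1/p_0(x)])\,q(dx)$. By (O), $\nu(G^2)<\infty$, and $p_t$ and $p_t^\circ$ are positive $\mathbf P$-almost everywhere.

*Step 1: exact balance.* We have $0\le b_t\le b_{t-1}\le2(n-t+1)$ and $b_n=0$. Thus (4) gives

$$\sum_{t=1}^nw_tp_t^\circ=n,\qquad 0\le w_t\le\max(1,2/p_t^\circ).\tag{9}$$

For $f\in L^2(\nu)$, the identity in (9) yields

$$\hat q(f)-q(f)=\frac1n\sum_tD_t,\qquad D_t=w_t(X_t)f(X_t)-q(w_tp_t^\circ f).$$

The function $w_t$ is determined by $X_1,\dots,X_{t-k}$, so $D_t$ is centered given these variables. Hence $D_s$ and $D_t$ are uncorrelated when $|s-t|\ge k$. By (9) and Jensen's inequality,

$$\mathrm ED_t^2\le\mathbf E[(p_t^\circ+4/p_t^\circ)f^2]\le\nu(f^2).$$

Consequently,

$$\mathrm E\{\hat q(f)-q(f)\}^2\le\frac{2k-1}{n}\,\nu(f^2).\tag{10}$$

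*Step 2: most weights equal one.* For $q$-almost every $x$, the sequence $p_t(x)$ is stationary and ergodic with mean one. By stationarity and martingale convergence, $\mathbf E|p_t^\circ-p_t|\to0$. Therefore $A_t=\sum_{s=1}^tp_s^\circ$ satisfies $A_t/t\to1$ in $L^1(\mathbf P)$. Since $A_t$ is increasing, a finite grid argument gives

$$n^{-1}\max_{t\le n}|A_t-t|\to0\quad\text{in }\mathbf P\text{-probability}.$$

If $\max_{t\le n}|A_t-t|\le\varepsilon n$, then $0\le n-A_t\le2(n-t)$ for all $t\le(1-\varepsilon)n$. By induction, $b_t=n-A_t$ and $w_t=1$ for those $t$. Hence $n^{-1}\sum_t\mathbf P(w_t\ne1)\to0$.

The variables $(p_t^\circ+4/p_t^\circ)G^2$ are bounded by conditional expectations of the integrable, identically distributed variables $(p_t+4/p_t)G^2$. They are thus uniformly integrable under $\mathbf P$. It follows that

$$\mathrm E\,\frac1n\sum_t(w_t(X_t)-1)^2G(X_t)^2\le\frac1n\sum_t\mathbf E\big[\mathbf 1\{w_t\ne1\}(p_t^\circ+4/p_t^\circ)G^2\big]\to0.\tag{11}$$

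*Step 3: the cell correction.* Cells of mass zero are almost surely never visited, and we discard them. Since $q(G\mathbf 1_c)\ge\kappa_n$, inequality (10) gives

$$\mathrm E\sum_c\Big(\frac{\hat q(G\mathbf 1_c)}{q(G\mathbf 1_c)}-1\Big)^2\le\frac{(2k-1)\,\nu(G^2)}{n\kappa_n^2}\to0.$$

So all the denominators in (5) are positive with probability tending to one, and $\sum_c(\rho(c)-1)^2=o_P(1)$. Together with (11), this proves (2).

On each cell $c$, set $m_n=G\,q(m\mathbf 1_c)/q(G\mathbf 1_c)$, and let $h_n=m-m_n$. Then $m_n/G$ is the conditional expectation of $m/G$ given $\mathcal P_n$, under the probability proportional to $G\,dq$. Thus $|m_n|\le G$ and $m_n\to m$ almost everywhere. By dominated convergence, $\nu(h_n^2)\to0$.

We have $q(h_n\mathbf 1_c)=0$ for each $c$. When the denominators are positive, we also have $\hat q(\rho m_n)=q(m)=0$. On that event,

$$\frac1n\sum_tW_tm(X_t)=(\hat q-q)(h_n)+\sum_c(\rho(c)-1)\,(\hat q-q)(h_n\mathbf 1_c).$$

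By (10), both $\{(\hat q-q)(h_n)\}^2$ and $\sum_c\{(\hat q-q)(h_n\mathbf 1_c)\}^2$ have expectation $o(1/n)$. The Cauchy–Schwarz inequality gives (3), and Lemma 5 applies. ∎

### A.3. Proof of Theorem 1 under (S)

The weights (7) depend on the whole sample, so they cannot be inserted directly into a martingale. The following lemma handles this dependence.

**Lemma 6** *Let $L_n$ be random finite signed measures such that $\mathrm EL_n(f)^2\le Cq(f^2)$ for every deterministic bounded $f$. Let $h_{n,1},\dots,h_{n,r}$ be random elements of $\mathcal S$ whose norms tend to zero in probability. If $F$ is analytic near the origin of $\mathbb R^r$, then*

$$L_n\big(F(h_{n,1},\dots,h_{n,r})\big)=F(0)L_n(1)+o_P(1).$$

*Proof.* Put $\Phi_j=\sqrt{\lambda_j}\,e_j$ and

$$M_{n,l}^2=\sum_{j_1,\dots,j_l}L_n(\Phi_{j_1}\cdots\Phi_{j_l})^2.$$

By (6), $\mathrm EM_{n,l}^2\le C$ for all $l$. The $\Phi_j$ form an orthonormal basis of $\mathcal S$, and expansions in this basis converge absolutely and boundedly. So the Cauchy–Schwarz inequality gives, simultaneously for all $f_1,\dots,f_l\in\mathcal S$,

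$$|L_n(f_1\cdots f_l)|\le M_{n,l}\prod_i\|f_i\|_{\mathcal S}.$$

For some constant $A$, the absolute values of the Taylor coefficients of $F$ of degree $l\ge1$ sum to at most $A^l$. For small $\varepsilon$, on the event $\max_i\|h_{n,i}\|_{\mathcal S}\le\varepsilon$, the error in the statement is thus at most $\sum_{l\ge1}(A\varepsilon)^lM_{n,l}$. This bound has expectation $O(\varepsilon)$, uniformly in $n$, and the probability of the event tends to one. ∎

*Step 1: notation and basic bounds.* Put $u_t=p_t-1$, $\bar u=n^{-1}\sum_tu_t$ and $\bar p=1+\bar u$. The sequence $(u_t)$ is stationary, ergodic, bounded and centered in $\mathcal S$. The mean ergodic theorem gives $\|\bar u\|_{\mathcal S}=o_P(1)$.

Define the signed measures $\Delta_t=\delta_{X_t}-p_t\,q$ and $N=n^{-1}\sum_t\Delta_t$. The $\Delta_t$ are martingale differences, and $p_t\le1+B$. So, for functions $f_t$ determined by the inputs before time $t$,

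$$\mathrm E\Big(\sum_t\Delta_t(f_t)\Big)^2\le(1+B)\sum_t\mathrm E\,q(f_t^2).\tag{12}$$

We also write $K_\alpha$ for the integral operator with kernel $K_\alpha$. It is a contraction on both $L^2(q)$ and $\mathcal S$, and it tends strongly to the identity on $L^2(q)$ as $\alpha\to0$. Comparing coefficients gives

$$\|f-K_\alpha f\|_2^2\le\alpha\|f\|_{\mathcal S}^2.\tag{13}$$

Since $\sum_j\lambda_j\le1$, dominated convergence shows that $\omega(\alpha)=\sum_j\lambda_j\alpha/(\lambda_j+\alpha)\to0$ as $\alpha\to0$.

Write $K=K_{1/n}$, $\zeta_s(x)=\Delta_s(K(x,\cdot))$ and $\chi(x)=q(K(x,\cdot)^2)$. By (6) and orthonormality,

$$|K(x,z)|\le n,\qquad \chi\le n,\qquad q(\chi)\le n\,\omega(1/n)=o(n).\tag{14}$$

*Step 2: the coarse estimate.* Let $\alpha=n^{-1/2}$. The $j$th coefficient of $\hat u-K_\alpha\bar u$ is $\lambda_jN(e_j)/(\lambda_j+\alpha)$. By (12), $\mathrm EN(e_j)^2\le C\alpha^2$. Therefore

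$$\mathrm E\|\hat u-K_\alpha\bar u\|_{\mathcal S}^2\le C\omega(\alpha),\qquad \mathrm E\|\hat u-K_\alpha\bar u\|_2^2\le C\alpha\,\omega(\alpha).$$

With (13), this gives

$$\|\hat u\|_{\mathcal S}=o_P(1),\qquad \|\hat u-\bar u\|_2^2=o_P(n^{-1/2}).\tag{15}$$

In particular, $\sup|a-1|=o_P(1)$, and $a=1/(1+\hat u)$ with probability tending to one.

*Step 3: proof of (2).* By definition,

$$\check u_t=K\bar u(X_t)-\frac1nKu_t(X_t)+\frac1n\sum_{s\ne t}\zeta_s(X_t).\tag{16}$$

The first term is uniformly $o_P(1)$, and the second is at most $B/n$ in absolute value. Split the last sum into $s<t$ and $s>t$. For $s<t$, integrate out $X_t$ using $p_t\le1+B$, and then apply (12) for each fixed $x$. For $s>t$, apply (12) directly. Each part has second moment at most $Cn\,q(\chi)$, which is $o(n^2)$ by (14). Hence $n^{-1}\sum_t\check u_t^2=o_P(1)$. Since $G$ is bounded, (2) follows.

*Step 4: an expansion.* Let $h=2a-a^2(1+K\bar u)$, and define the random signed measure

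$$U(f)=\frac1{n^2}\sum_{s\ne t}\Delta_t(fm\zeta_s).$$

Insert (16) into (7), write $\delta_{X_t}=p_tq+\Delta_t$, and use the identity $q(f\zeta_s)=\Delta_s(Kf)$. This gives

$$\begin{aligned}\frac1n\sum_tW_tm(X_t)={}&q(\bar p\,hm)+N(hm)-N\big(K(\bar p\,a^2m)\big)-U(a^2)\\&+\frac1{n^2}\sum_sq(p_sa^2m\zeta_s)+O(1/n).\end{aligned}\tag{17}$$

The diagonal sum on the second line is at most $Cn^{-2}\sum_s\|\zeta_s\|_2$ in absolute value. This bound has expectation at most $Cq(\chi)^{1/2}/n=o(n^{-1/2})$.

For the first term, when $a=1/(1+\hat u)$ we have

$$\bar p\,h-1=-a^2(\hat u-\bar u)^2+a^2\bar p\,(\bar u-K\bar u).$$

Since $m$ is bounded and $q(m)=0$, equations (13) and (15) show that, on this event,

$$|q(\bar p\,hm)|\le C\|\hat u-\bar u\|_2^2+Cn^{-1/2}\|\bar u\|_{\mathcal S}=o_P(n^{-1/2}).$$

*Step 5: the stochastic terms.* For deterministic bounded $f$, put $\Lambda(x,z)=f(x)m(x)K(x,z)$. Then

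$$n^2U(f)=\sum_{s\ne t}(\Delta_t\otimes\Delta_s)(\Lambda).$$

Treat the parts $s<t$ and $s>t$ separately. In each, apply (12) first to the later index and then to the earlier one. This yields

$$\mathrm E\{\sqrt n\,U(f)\}^2\le Cq(f^2\chi)/n\le Cq(f^2).$$

By (14), the first inequality also gives $\sqrt n\,U(1)=o_P(1)$.

By (12) and the contraction property of $K$, the measures $f\mapsto\sqrt n\,N(fm)$ and $f\mapsto\sqrt n\,N(K(fm))$ satisfy the hypothesis of Lemma 6 as well. The multipliers $h$, $\bar p\,a^2$ and $a^2$ are functions of $(\hat u,\bar u,K\bar u)$ that are analytic near the origin and equal to one at the origin. Lemma 6 therefore reduces (17) to

$$\frac1{\sqrt n}\sum_tW_tm(X_t)=\sqrt n\,N(m-Km)+o_P(1).$$

The remaining term has second moment at most $C\|m-Km\|_2^2\to0$. This proves (3), and Lemma 5 applies. ∎

### A.4. Proof of Corollary 3

The logistic risk has a positive definite Hessian, so (A) holds. To check (O), make an affine change of coordinates so that $q=\mathcal N(0,I)$. Given $(X_s)_{s\le-k}$, the law of $X_0$ is $\mathcal N(\Gamma_k^{1/2}Z,I-\Gamma_k)$, where $Z$ is standard normal and $\Gamma_k\to0$. For $\|\Gamma_k\|\le\frac12$, expanding the ratio of the two Gaussian densities gives

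$$|\log p_0(x)|\le C\|\Gamma_k\|^{1/2}(1+|x|^2+|Z|^2),$$

with $C$ depending only on $d$. Since $G$ has polynomial growth, (O) holds for large $k$. ∎

### A.5. Proof of Theorem 4

*Part (a).* Choose a positive convex function $\gamma$ on $[0,\infty)$ that decreases to zero and satisfies $\gamma(n)\ge\varepsilon_n$. Let $(Z_t)$ be stationary Gaussian with mean $\mu$ and autocovariance $\gamma(|t|)+\mathbf 1\{t=0\}$. This is a covariance by Pólya's criterion, and the sequence is ergodic because its autocovariance tends to zero. Set $X_t=\mathbf 1\{Z_t>0\}$. The derivative of $\theta_\star(\mu)$ is bounded below by a positive constant on $[-1,1]$.

Pólya's criterion also applies to $(\gamma(|t|)-\gamma(n))^+$. Hence the covariance matrix $\Sigma$ of $(Z_1,\dots,Z_n)$ satisfies $\Sigma\succeq I+\gamma(n)\mathbf 1\mathbf 1^{\mathrm T}$, and so $\mathbf 1^{\mathrm T}\Sigma^{-1}\mathbf 1\le1/\gamma(n)$.

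Give $\mu$ a standard normal prior. Its posterior given $(Z_t,Y_t)_{1\le t\le n}$ is normal, with variance at least $\varepsilon_n/(1+\varepsilon_n)$. The set of $\mu\in[-1,1]$ with $|T_n-\theta_\star(\mu)|\le\varepsilon_n$ has length at most $C\varepsilon_n$. Therefore

$$\int_{-1}^1\mathrm P_\mu\big(|T_n-\theta_\star(\mu)|\le\varepsilon_n\big)\,\mathrm e^{-\mu^2/2}\,d\mu\le C\sqrt{\varepsilon_n}\to0.$$

Fatou's lemma gives the claim for almost every $\mu\in[-1,1]$.

For the other two parts we use the reverse Fatou lemma in the following form. If the prior-averaged probabilities of a sequence of events have upper limit at least $\frac14$, then so do their probabilities under some fixed parameter.

*Part (b).* For $j\ge2$, choose $\delta_j>0$ so small that $q_j=j^2\delta_j$ satisfies

$$q_j\max\{1,\Psi(1/\delta_j)\}\le2^{-j}.$$

Put $q_1=1-\sum_{j\ge2}q_j$ and $\delta_1=\frac12$. Let the chain move from $i$ to $j\ne i$ with probability $q_j\min(\delta_i,\delta_j)$, and stay at $i$ otherwise. It is irreducible and reversible with respect to $q$, and its holding probabilities are at least $\frac12$. Thus $p_0(j)\ge\min(\delta_{X_{-1}},\delta_j)$, and

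$$\mathrm E\,q(\Psi(1/p_0))\le2\sum_jq_j\Psi(1/\delta_j)<\infty.$$

Let $\eta(1|j)=\frac12+\frac14\sigma_j$, with independent fair signs $\sigma_j$, and let $n_j=\lfloor1/(2q_j\delta_j)\rfloor$. State $j$ is absent from the first $n_j$ inputs with probability at least $\frac12-q_j$. On that event, $\sigma_j$ remains a fair sign given the data and the other signs. Changing it moves $\mathrm P(Y_0=1)$ by $q_j/2$, and hence moves $\theta_\star$ by at least $2q_j$.

The averaged probability that $|T_{n_j}-\theta_\star|\ge q_j$ is therefore at least $\frac14-\frac12q_j$. Since $\sqrt{n_j}\,q_j\sim j/\sqrt2\to\infty$, the claim follows.

*Part (c).* Code the labels as $\pm1$. Fix a smooth nonzero function $\varphi$, compactly supported in the open unit cube, with $|\varphi|\le1$ and $\int\varphi=0$. Because $\beta<d/2$, we can choose exponents $a_1,a_2$ with

$$a_2\beta/d<a_1<\tfrac12,\qquad 2a_1+a_2>2.$$

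Take disjoint cubes $Q_j\subset[0,1]^d$ and integers $n_j\uparrow\infty$. Divide $Q_j$ into $M_j=\lceil n_j^{a_2/d}\rceil^d$ equal cubic cells. Let $\varphi_{j,i}$ be the copy of $\varphi$ rescaled to the $i$th cell, with unchanged height. Given signs $\sigma_{j,i}$, put

$$f_j=\sum_i\sigma_{j,i}\varphi_{j,i},\qquad \delta_j=n_j^{-a_1}.$$

We have $\|f_j\|_{\mathcal H^\beta}\le C_jM_j^{\beta/d}$, with $C_j$ independent of $M_j$ and of the signs. For integer orders this follows from the disjoint supports, and for other orders by interpolation. We may thus choose the $n_j$ so large that

$$\delta_j\le\tfrac12,\qquad \sum_j\delta_j\|f_j\|_{\mathcal H^\beta}\le1,\qquad \sqrt{n_j}\,\delta_j\,q(Q_j)\to\infty.$$

Let $(V_{j,t})_t$, $j\ge1$, be independent stationary Markov chains on $\{\pm1\}$, with flip probabilities $n_j^{-2}$. Given these chains, draw the $X_t$ independently, with densities $1+\sum_jV_{j,t}\delta_jf_j$. The input sequence is stationary with marginal $q$. It is ergodic, being a factor of a product of mixing processes. Its predictive densities are averages of these densities, so they satisfy the stated bounds.

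Given further signs $\tau_j$, define

$$\eta(y|x)=\frac{1+y\,r(x)}2,\qquad r=\sum_j\frac{f_j}{4(1+\tau_j\delta_jf_j)}.$$

Then $|r|\le\frac12$. Since $\int f_j=0$,

$$-\tau_j\int_{Q_j}r=\frac{\delta_j}4\int\frac{f_j^2}{1+\tau_j\delta_jf_j}\ \ge\ s_j,\qquad s_j=\frac{\delta_j\,q(Q_j)}6\int\varphi^2.\tag{18}$$

Give all the signs independent fair priors. Fix $j$, take $n=n_j$, and reveal all the signs and chains with index other than $j$. Since $\theta_\star=\operatorname{logit}\{(1+\int r)/2\}$, inequality (18) shows that an estimate of $\theta_\star$ with error less than $s_j$ determines $\tau_j$.

Condition on the event that $V_{j,t}=\tau_j$ for $1\le t\le n$. This event is independent of the signs, and its probability tends to $\frac12$. The observations are now independent given the signs. Their allocation among the cells of $Q_j$ and the complement of $Q_j$ has a law that does not involve the hidden signs. The same is true of the observations outside $Q_j$. Within cell $i$, an observation has density

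$$1+\sigma_{j,i}\,\varphi_{j,i}(x)\,(\tau_j\delta_j+y/4)\ \ge\ \tfrac14$$

with respect to a uniform input and a fair label. Changing $\tau_j$ changes this density by at most $2\delta_j$, so the squared Hellinger distance is at most $4\delta_j^2$.

Now average over the signs $\sigma_{j,i}$. Given the allocation, the cells remain independent. A cell with at most one observation has the same law under both values of $\tau_j$. A cell with $N_i\ge2$ observations contributes at most $4N_i\delta_j^2$, by subadditivity and joint convexity of the squared Hellinger distance. The squared distance between the two laws of the data is therefore at most

$$4\delta_j^2\,\mathrm E\sum_iN_i(N_i-1)\le4\delta_j^2n_j^2/M_j\to0.$$

So, on the conditioning event, every guess of $\tau_j$ is wrong with probability at least $\frac12-o(1)$. The averaged probability that $|T_{n_j}-\theta_\star|\ge s_j$ is thus at least $\frac14-o(1)$. Since $\sqrt{n_j}\,s_j\to\infty$, the reverse Fatou lemma completes the proof. ∎
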